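# Universal Dynamics of the Shared Subspace in Personalized Multi-Agent TD Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the long-run behavior of personalized multi-agent average-reward TD learning, where agents train a common subspace together with private heads. Sampling is on-policy, every value function is exactly representable, and each agent would converge alone. We show that the joint method is nevertheless universal: every smooth flow on a projective space, of any dimension, is reproduced to any accuracy on an attracting invariant manifold of its mean dynamics. Limit cycles and strange attractors therefore occur, at any prescribed stepsize ratio. This requires only TD matrices with condition number slightly above 3 and an arbitrarily small asymmetry. With symmetric matrices we obtain every gradient flow, and there the constant 3 is sharp. We also ask which motions of the subspace can be prescribed globally. In rank one, the only restriction that survives uniform approximation is that the true subspace is at rest. In rank three or more, every population obeys one fixed linear partial differential equation.

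## 1 Introduction

A fleet of robots or vehicles may face many environments whose value functions lie in one low-dimensional subspace. Wang, Yang and Su (2026a) exploit this with PMAAR-TD, in which a server learns the subspace and each agent learns its own coordinates in it.

Every agent pushes the subspace toward a better fit of its own value function, and the true subspace satisfies all of them at once. One might expect the average push to inherit some of this order. However, each agent measures fit through its own transition kernel. In economics, summing well-behaved individual demands destroys essentially all structure (Sonnenschein, 1973; Mantel, 1974; Debreu, 1974). This suggests the following.

> *Question: Which dynamical systems can a population of TD learners impose on the subspace that they share?*

Our contributions are as follows.

- **Every flow occurs on an attractor.** For any heterogeneity bound $\kappa>3$, every smooth vector field on $\mathbb{RP}^n$ is approximated on an attracting manifold of the single-timescale mean dynamics (Theorem 1). The dimension and the exploration, mixing and coverage constants depend on neither the field nor the accuracy. The sampled algorithm follows these flows while its subspace stays almost orthogonal to the truth (Corollary 1).
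- **The transition is abrupt.** For symmetric TD matrices, almost every trajectory finds the truth when $\kappa<3$ (Proposition 1), while every gradient flow occurs when $\kappa>3$.
- **Global freedom depends on the rank.** In rank one we determine the uniform closure of the possible subspace fields exactly (Theorem 2). In rank at least three we find an obstruction on every open set (Theorem 3).

Our instances satisfy all four standing assumptions of Wang et al. (2026a). They do not contradict the convergence theorem in the March 2026 version of that paper, because its further hypotheses cannot hold together. In its notation, they are $L=K$ and $\max\{30,120U_\omega^4\}/(\lambda K)\le\alpha/(2r)$. Bounded features give $\lambda L\le\|A_L^k\|\le2$, so these force $\alpha/(2r)\ge30U_\omega^2$. But $\alpha\le U_\omega^2$.

## 2 Related Work

**Personalized TD learning.** Shared subspaces with local heads come from supervised learning (Collins et al., 2021). Xiong et al. (2025) and Wang et al. (2026a,b) use them for TD and actor–critic methods. Labbi, Mangold and Moulines (2026) study personalization in federated linear stochastic approximation. These works seek convergence guarantees.

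**Known failures.** Nonlinear TD can diverge with a specially designed approximator (Tsitsiklis and Van Roy, 1997), whereas TD on a reversible chain is a gradient method (Ollivier, 2018). Tang and Munos (2023) and Le Lan et al. (2023) analyze learned features in a single environment. For low-rank factorization at the true rank, spurious local minima appear at condition number 3, that is, at restricted isometry constant $1/2$ (Zhang et al., 2018; Zhang, 2021; McRae and Zhang, 2026). The landscape statement behind Proposition 1 belongs to that literature, and our "anchor" agents adapt its counterexamples. Those results concern equilibria. We show that arbitrary dynamics begin at the same constant.

**Universality.** Theorems of this kind are known for competing species (Smale, 1976), parabolic equations and dissipative systems (Poláčik, 1991; Vakulenko, 2000), and learning in games (Andrade, Frongillo and Piliouras, 2021). We borrow from the work on differential equations the strategy of programming an invariant manifold. We know of no earlier such theorem for TD learning.

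## 3 Problem Setup and Preliminaries

**Multi-agent model.** An *instance* consists of $K$ agents with a common state space, policy, bounded reward $R$ and feature map $\phi$ into $\mathbb R^d$. Agent $k$ has kernel $P^k$, stationary law $\mu^k$, average reward $J^k$ and differential value function $V^k=\phi^\top z^k$. The vectors $z^k$ span the range of an orthonormal matrix $B^*=[u_1,\dots,u_r]$. For a look-ahead $L\ge1$, the agent's TD matrix is
$$G^k=-A_L^k=\mathbb E_{s_0\sim\mu^k}\big[\phi(s_0)(\phi(s_0)-\phi(s_L))^\top\big].$$

**Heterogeneity.** Split $G^k=S^k+N^k$ into symmetric and skew parts. An instance has *heterogeneity at most $\kappa$* and *asymmetry at most $\varepsilon$* if, after dividing all $G^k$ by one positive constant,
$$I\preceq S^k\preceq\kappa I,\qquad\|N^k\|\le\varepsilon .$$
Reversible chains have $N^k=0$.

**Dynamical terms.** We identify vector fields on $\mathbb{RP}^n$ with odd tangent fields on the unit sphere. A compact invariant manifold is *normally attracting* if it is normally hyperbolic with no unstable direction. Every nearby trajectory then converges exponentially to a trajectory on it (Hirsch, Pugh and Shub, 1977).

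## 4 Algorithm: PMAAR-TD and Its Mean Dynamics

In round $t$, agent $k$ continues its trajectory for $L$ steps and observes states $s^k_{t,\ell}$ and rewards $r^k_{t,\ell}$. With $\phi^k_{t,\ell}=\phi(s^k_{t,\ell})$, the updates of Wang et al. (2026a) are
$$
\begin{aligned}
\delta_t^k&=\textstyle\sum_{\ell<L}(r^k_{t,\ell}-\eta^k_t)+(\phi^k_{t,L}-\phi^k_{t,0})^\top B_t\omega_t^k,\\
\omega^k_{t+1}&=\Pi_{U_\omega}\big(\omega_t^k+\tfrac{c\zeta}{L}\delta_t^kB_t^\top\phi^k_{t,0}\big),\\
B_{t+1}&=\mathrm{QR}\big(B_t+\tfrac{\zeta}{KL}(I-B_tB_t^\top)\textstyle\sum_k\delta^k_t\phi^k_{t,0}\omega_t^{k\top}\big),\\
\eta^k_{t+1}&=\eta_t^k+\gamma\big(\tfrac1L\textstyle\sum_{\ell<L}r^k_{t,\ell}-\eta_t^k\big),\qquad\eta_0^k=0 .
\end{aligned}\tag{1}
$$
Here $c>0$ is the stepsize ratio, $\Pi_{U_\omega}$ projects onto the ball of radius $U_\omega$, and QR returns the orthonormal factor, with the positive-diagonal convention.

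The stationary mean of $\delta^k\phi^k_0$ is $G^k(z^k-B\omega^k)+L(J^k-\eta^k)\mathbb E_{\mu^k}\phi$. The last term vanishes if $\eta^k=J^k$ or if the features are centered, as they are in all our instances. The *mean dynamics* are therefore
$$\dot\omega^k=cB^\top g^k,\qquad\dot B=(I-BB^\top)\sum_kp_k\,g^k\omega^{k\top},\qquad g^k=G^k(z^k-B\omega^k),\tag{2}$$
with $p_k=1/K$.

We also use (2) for a *population*: a finite list of types $(G^k,z^k)$ with $S^k\succ0$ and probability weights $p_k$. Rational weights correspond to replicating agents. A population is *balanced* if each $z^k$ is one of the $u_i$ and each $u_i$ has total weight $1/r$.

Since (2) commutes with orthogonal changes of the basis $B$, we regard its state as a subspace together with the vectors $B\omega^k$ in it. Tangent vectors are represented with $B^\top\dot B=0$. If every $G^k$ is symmetric and every weight is positive, (2) is the gradient flow of
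$$F=\tfrac12\sum_kp_k\|z^k-B\omega^k\|^2_{G^k}\quad\text{in the metric}\quad\|\dot B\|_F^2+c^{-1}\sum_kp_k\|\dot\omega^k\|^2,\tag{3}$$
where $\|x\|_G^2=x^\top Gx$.

Holding the heads at equilibrium gives $\dot B=\Gamma B$, with the *subspace field*
$$\Gamma=\sum_kp_kG^k(z^k-\hat z^k)\hat z^{k\top},\qquad\hat z^k=B(B^\top G^kB)^{-1}B^\top G^kz^k.\tag{4}$$
It depends only on the range of $B$.

## 5 Dynamics Analysis

We keep the assumptions of Wang et al. (2026a).

**Assumption 1 (Exploration).** $S^k\succeq L\lambda I$ for all $k$, with $\lambda>0$.

**Assumption 2 (Uniform ergodicity).** $d_{TV}((P^k)^\tau(s,\cdot),\mu^k)\le C_0\rho^\tau$ for all $k,s,\tau$, with $\rho<1$.

**Assumption 3 (Bounded features).** $\|\phi(s)\|\le1$ for all $s$.

**Assumption 4 (Coverage).** The nonzero eigenvalues of $K^{-1}\sum_kz^kz^{k\top}$ are at least $\alpha>0$.

### 5.1 Main Results

The first lemma reduces the construction of environments to the choice of matrices. All proofs are in the appendices.

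**Lemma 1 (Realization).** Fix $d$, $L$ and $0<a\le a'$. There are $\sigma>0$ and $\rho<1$ with the following property. Take any types with $S^k\succeq aI$, $\|G^k\|\le a'$ and $z^k\in\{u_1,\dots,u_r\}$. Then some instance has TD matrices $\sigma G^k$ and value functions $\phi^\top z^k$. It has $|R|\le1$ and satisfies Assumptions 2 and 3 with $C_0=1$. All its agents have centered features with the same isotropic covariance.

Now fix
$$n\ge1,\qquad\kappa>3,\qquad r>1+4(n+1)\frac{\kappa-1}{\kappa-3},\qquad d=2r+n.\tag{5}$$
Extend $u_1,\dots,u_r$ to an orthonormal basis by $v_1,\dots,v_{r-1},e_0,\dots,e_n$, and let $E=\operatorname{span}(e_0,\dots,e_n)$. For a unit vector $b\in E$, put $B_b=[v_1,\dots,v_{r-1},b]$. The states with basis $B_b$ and equilibrium heads form a copy $\mathcal M_0$ of $\mathbb{RP}^n$. All these subspaces are orthogonal to $B^*$.

**Lemma 2 (A flat trap).** There is a balanced population $p^0$ with rational weights and symmetric matrices $I\preceq G^k\preceq\kappa I$ such that:

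- every point of $\mathcal M_0$ is critical for $F$;
- the Hessian of $F$ is positive definite transversally to $\mathcal M_0$;
- the metric (3) restricts on $\mathcal M_0$ to $\chi\|\dot b\|^2$, for a constant $\chi=\chi(c)>0$.

This population holds the subspace near $\mathcal M_0$ but exerts no force along it, so a small minority can decide the motion. Define the *force* $\Theta(b)$ of a population as the $E$-component of $\Gamma b$ at $B_b$. It is a vector field on $\mathbb{RP}^n$.

**Lemma 3 (Steering).** Let $f$ be a smooth vector field on $\mathbb{RP}^n$, let $m\ge1$, and let $\varepsilon\in(0,1)$. There are $\Lambda>0$ and a balanced population $p^1$ with rational weights, $I\preceq S^k\preceq3I$ and $\|N^k\|\le\varepsilon$, whose force satisfies $\|\Lambda\Theta-f\|_{C^m}\le\varepsilon/2$. If $f$ is a gradient, one can take all $N^k=0$.

The last lemma connects (2) to the sampled iterates.

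**Lemma 4 (Tracking).** Fix an instance with centered features satisfying Assumptions 2 and 3. Let $\zeta\asymp T^{-1/2}$ and $\gamma\le\zeta$, and fix $H,\varepsilon'>0$. With probability tending to one as $T\to\infty$, the following holds for all $t\le T$. If the solution of (2) started at iterate $t$ has heads of norm at most $U_\omega-2\varepsilon'$ on $[0,H]$, then iterate $t+j$ is within $\varepsilon'$ of that solution at time $j\zeta/L$, for all $j\le HL/\zeta$.

**Theorem 1 (Universality).** Fix $n,\kappa,r,d$ as in (5), and fix $L\ge1$. There are $\lambda>0$ and $\rho<1$, depending only on these numbers, such that the following holds. For every smooth vector field $f$ on $\mathbb{RP}^n$ and all $c>0$, $m\ge1$ and $\varepsilon\in(0,1)$, there is an instance with these properties.

1. It satisfies Assumptions 1–4 with $\lambda$, $\rho$, $C_0=1$ and $\alpha=1/r$, and has $\|z^k\|=1$. Its heterogeneity is at most $\kappa$ and its asymmetry is at most $\varepsilon$.
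2. Its mean dynamics have a normally attracting invariant manifold $\mathcal M$, an embedded copy of $\mathbb{RP}^n$. After a constant rescaling of time, the field on $\mathcal M$ is within $\varepsilon$ of $f$ in $C^m$.
3. Everywhere on $\mathcal M$, $\|B^{*\top}B\|\le\varepsilon$.

If $f$ is a gradient, all TD matrices can be taken symmetric.

**Corollary 1 (Sampled algorithm).** Run (1) on this instance with any $U_\omega\ge1$, $\zeta\asymp T^{-1/2}$ and $\gamma=(\log T)/(2T)$. For every initialization in some open neighborhood of $\mathcal M$, the iterates track (2) on all windows as in Lemma 4, and the distance from iterate $T$ to $\mathcal M$ tends to zero in probability. In particular,
$$\liminf_{T\to\infty}\mathbb E\|B_\perp^{*\top}B_T\|_F^2\ge r(1-\varepsilon^2).$$

The largest possible value of this error is $r$. In the symmetric case, the constant 3 cannot be lowered.

**Proposition 1.** If all TD matrices are symmetric and the heterogeneity is below 3, then for every $c>0$, almost every solution of (2) satisfies $B\omega^k\to z^k$ for all $k$.

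### 5.2 Prescribing the Whole Subspace Field

Theorem 1 controls the motion on an attractor. In rank one, if the bounds on heterogeneity and asymmetry are dropped, we can control it everywhere.

**Theorem 2 (Rank one).** Let $r=1$, $d\ge2$ and $L\ge1$, and fix a unit vector $z$. Consider the instances satisfying Assumptions 1–4 in which *every agent has the same value function* $\phi^\top z$. Let $\mathcal C$ be the set of positive multiples of their subspace fields.

1. The uniform closure of $\mathcal C$ is exactly the set of continuous vector fields on $\mathbb{RP}^{d-1}$ that vanish at $\pm z$.
2. Every smooth field vanishing near $\pm z$ lies in the $C^m$ closure of $\mathcal C$, for every $m$.
3. For each instance, each $m$ and all large $c$, (2) has a normally attracting invariant graph over $\mathbb{RP}^{d-1}$. The field on it tends to the subspace field in $C^m$ as $c\to\infty$.

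In these instances, averaged TD without personalization has globally stable mean dynamics with the correct limit. The private heads create all the complexity.

For higher rank, use the dense chart $B_X=\binom{I_r}{X}$, $X\in\mathbb R^{(d-r)\times r}$, and let $\mathcal D=\det(\partial/\partial X_{ij})_{i,j\le3}$.

**Theorem 3 (Obstruction in higher rank).** If $r\ge3$ and $d-r\ge3$, every subspace field satisfies
$$\mathcal D^{\,2r+3}\,\Gamma(B_X)=0$$
entrywise. Hence, on every nonempty open set of subspaces, some smooth field is not a uniform limit of multiples of subspace fields.

## 6 Examples

**A limit cycle.** Take $n=1$, $\kappa=5$, $r=18$ and $d=37$, and let $f$ be a rotation of the circle $\mathbb{RP}^1$. Then $\mathcal M$ is an attracting periodic orbit. With $n=2$ one obtains any finite number of attracting cycles.

**Chaos.** Take $n=3$ and place a suspended Plykin attractor in a chart of $\mathbb{RP}^3$. Hyperbolic attractors persist under $C^1$ perturbation (Katok and Hasselblatt, 1995). So (2) has a strange attractor with positive topological entropy and an open basin.

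**A tiny basin for the truth.** In Theorem 2, choose a field that vanishes near $\pm z$ and points strictly outward on the boundary of a small cap around $\pm z$. For a sufficiently close subspace field, no trajectory starting outside the cap enters it.

## 7 Conclusion and Discussions

On-policy sampling, realizability, exploration and coverage do not restrict the recurrent behavior of a jointly learned subspace. A global convergence theorem needs a further ingredient, such as small heterogeneity or a different update.

Our construction does not bound the number of agents, and the programmed flow may be slow. Two questions remain open: whether the whole subspace field can be prescribed in rank two, and how far below 3 the threshold falls when substantial asymmetry is allowed.

## References

- Andrade, Frongillo, Piliouras (2021). Learning in matrix games can be arbitrarily complex. COLT.
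- Borkar (2008). *Stochastic Approximation: A Dynamical Systems Viewpoint.*
- Collins, Hassani, Mokhtari, Shakkottai (2021). Exploiting shared representations for personalized federated learning. ICML.
- Debreu (1974). Excess demand functions. *J. Math. Econ.* 1.
- Fenichel (1979). Geometric singular perturbation theory for ordinary differential equations. *J. Differential Equations* 31.
- Hirsch, Pugh, Shub (1977). *Invariant Manifolds.*
- John (1938). The ultrahyperbolic differential equation with four independent variables. *Duke Math. J.* 4.
- Katok, Hasselblatt (1995). *Introduction to the Modern Theory of Dynamical Systems.*
- Labbi, Mangold, Moulines (2026). Best of both worlds in federated LSA. arXiv:2610.11555.
- Le Lan et al. (2023). Bootstrapped representations in reinforcement learning. ICML.
- Lee et al. (2019). First-order methods almost always avoid strict saddle points. *Math. Program.* 176.
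- Mantel (1974). On the characterization of aggregate excess demand. *J. Econ. Theory* 7.
- McRae, Zhang (2026). Sharp recovery and landscape guarantees for the nonconvex matrix LASSO. arXiv:2604.19381.
- Ollivier (2018). Approximate temporal difference learning is a gradient descent for reversible policies. arXiv preprint.
- Poláčik (1991). Complicated dynamics in scalar semilinear parabolic equations in higher space dimension. *J. Differential Equations* 89.
- Smale (1976). On the differential equations of species in competition. *J. Math. Biol.* 3.
- Sonnenschein (1973). Do Walras' identity and continuity characterize the class of community excess demand functions? *J. Econ. Theory* 6.
- Tang, Munos (2023). Towards a better understanding of representation dynamics under TD-learning. ICML.
- Tsitsiklis, Van Roy (1997). An analysis of temporal-difference learning with function approximation. *IEEE Trans. Automat. Control* 42.
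- Vakulenko (2000). Dissipative systems generating any structurally stable chaos. *Adv. Differential Equations* 5.
- Wang, Yang, Su (2026a). Personalized multi-agent average reward TD-learning via joint linear approximation. arXiv:2603.02426.
- Wang, Yang, Su (2026b). Collaborative yet personalized policy training. arXiv:2605.14423.
- Xiong, Wang, Jiang, Li (2025). On the linear speedup of personalized federated reinforcement learning with shared representations. ICLR.
- Zhang (2021). Sharp global guarantees for nonconvex low-rank matrix recovery in the overparameterized regime. arXiv:2104.10790.
- Zhang, Josz, Sojoudi, Lavaei (2018). How much restricted isometry is needed in nonconvex matrix recovery? NeurIPS.

# Appendices

## A Preliminaries

**Fact 1 (Fenichel, 1979, Theorem 9.1).** Let $Y_\theta$ be a vector field that is smooth jointly in the state and a parameter $\theta$. Let $\mathcal M_0$ be a compact boundaryless manifold of zeros of $Y_0$. Suppose that at each of its points, all eigenvalues of $DY_0$ other than the $\dim\mathcal M_0$ tangential zeros have negative real part. Let $\pi$ project onto $T\mathcal M_0$ along the stable subspace.

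Then, for each finite $m$ and all small $\theta>0$, $Y_\theta$ has a normally attracting invariant manifold, parametrized by an embedding of $\mathcal M_0$ within $O(\theta)$ of the inclusion. In this parametrization, the field on it is
$$\theta\,\pi\big(\partial_\theta Y_\theta|_{\theta=0}\big)+O(\theta^2)\quad\text{in }C^m.$$

**Fact 2.** Fix $j\in\{1,2\}$ and $t_0>0$. The functions $b\mapsto(1+t(y^\top b)^2)^{-j}$, with $\|y\|=1$ and $0\le t\le t_0$, span a $C^m$-dense subspace of the smooth even functions on the sphere.

*Proof.* Differentiating repeatedly in $t$ at $0$ shows that the closed span contains every $(y^\top b)^{2l}$. By polarization it contains all even polynomials, and these are $C^m$-dense. ∎

## B Proof of Lemma 1

For small $\delta>0$, define $M_k^\top=(I-\delta G^k)^{1/L}$ by the binomial series. Then $\|M_k\|^2\le1-2\delta a/L+O(\delta^2)$. Choose $\delta$, depending only on $a,a',L$, so that
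$$\|M_k\|\le\rho:=1-\frac{\delta a}{2L},\qquad\rho\ge\frac34 .$$
Let $C_k=(I-M_kM_k^\top/\rho)/(16d)$, so that $0\preceq C_k\preceq I/(16d)$. Let $\nu_k$ be uniform on the $2d$ signed columns of $\sqrt d\,C_k^{1/2}$. It has mean zero and covariance $C_k$, and is supported in the ball $D$ of radius $1/4$.

There is one action, and there are two kinds of states:

- $(j,x)\in[K]\times D$, with $\phi=x$ and $R=z^{j\top}(I-M_j)x$;
- $o_i^\pm$ for $i\in[r]$, with $\phi=\pm u_i$ and $R=\pm1/2$.

Thus $\|\phi\|\le1$ and $|R|\le1/2$. Say that agent $k$ *restarts* if it jumps to $(k,x')$ with $x'\sim\nu_k$. If $z^k=u_i$, its kernel is as follows.

- From $(k,x)$, move to $(k,M_kx/\rho)$ with probability $\rho$. Otherwise restart.
- From any other state $s$, put $y=\phi(s)^\top u_i-R(s)$, so that $|y|\le3/4$. Move to $o_i^{\operatorname{sign}y}$ with probability $|y|$. Otherwise restart.

A restart always has probability at least $1-\rho$. Doeblin coupling gives Assumption 2 with $C_0=1$.

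The law $\mu^k$ lives on $\{k\}\times D$, where $\mathbb E[x_{t+1}\mid x_t]=M_kx_t$. Its feature mean is therefore zero. Its covariance is the unique solution of $\Sigma=M_k\Sigma M_k^\top/\rho+(1-\rho)C_k$, namely $\Sigma=\sigma_0I$ with $\sigma_0=(1-\rho)/(16d)$. The TD matrix is
$$\sigma_0\big(I-(M_k^\top)^L\big)=\sigma_0\delta\,G^k .$$

Finally, $v=\phi^\top z^k$ satisfies $v=R+P^kv$ at every state, by construction. Hence $J^k=0$ and $V^k=\sum_{t\ge0}(P^k)^tR=v-\mathbb E_{\mu^k}v=v$. ∎

## C Proof of Lemma 2

The inequalities in (5) are strict, so we may decrease $\kappa$ slightly and assume it is rational. Put $q=(\kappa-1)/2>1$ and $h=q+1$. Then (5) reads
$$(r-1)(q-1)>4q(n+1).\tag{6}$$
Let $\mathbf 1_j$ be the $j$-th coordinate vector of $\mathbb R^r$, and let $b_l=e_l^\top b$.

**The population.** We use two families, each with $z=u_i$ and both signs. The weights are stated before normalization.

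*Anchors* are indexed by $i\le r$ and $j<r$, and have weight $h^2/(2\kappa)$. Their matrices, and their equilibrium heads and residuals at $B_b$, are
$$G=\kappa I-q(u_i\mp v_j)(u_i\mp v_j)^\top,\qquad\omega=\pm\frac qh\mathbf 1_j,\qquad g=\frac\kappa hu_i .$$

*Guides* are indexed by $i\le r$ and $0\le l\le n$, and have weight $q$. For them,
$$G=2I\pm(u_ie_l^\top+e_lu_i^\top),\qquad\omega=\pm\frac{b_l}2\mathbf 1_r,\qquad g=\Big(2-\frac{b_l^2}2\Big)u_i\pm(e_l-b_lb).$$

The spectra are $\{1,\kappa\}$ and $\{1,2,3\}$, and the population is balanced.

**Criticality.** In both families $B_b^\top g=0$. The anchor terms $g\omega^\top$ cancel between the two signs. The two signs of a guide sum to $b_l(e_l-b_lb)\mathbf 1_r^\top$, and these sum to zero over $l$.

**Metric.** Along $\mathcal M_0$, only $b$ and the guide heads move. The guides contribute a constant multiple of $\sum_l\dot b_l^2=\|\dot b\|^2$ to (3).

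**Hessian.** Write $B=B_b$ and consider the curve $(B+t\Delta,\ \omega+t\nu)$ with $B^\top\Delta=0$. For one agent, the coefficient of $t^2$ in $\|z-B\omega\|_G^2$ is
$$\|\Delta\omega+B\nu\|_G^2-2g^\top\Delta\nu.\tag{7}$$
This is strictly convex in $\nu$, with minimum
$$\mathcal Q=\|\Delta\omega\|_G^2-\|\Delta^\top g-B^\top G\Delta\omega\|^2_{(B^\top GB)^{-1}} .$$

The tangent space of $\mathcal M_0$ lies in the kernel of the Hessian. A complement consists of the variations whose last column $\Delta_r$ lies in the range of $B^*$. It suffices to show that the weighted sum of $\mathcal Q$ is positive for every such $\Delta\ne0$. Put
$$y_{ij}=u_i^\top\Delta_j,\qquad Y=\sum_{i\le r,\,j<r}y_{ij}^2,\qquad W=\sum_{l,\ j<r}(e_l^\top\Delta_j)^2,\qquad Z=\|\Delta_r\|^2,$$
so that $\|\Delta\|_F^2=Y+W+Z$.

For an anchor,
$$B^\top GB=\kappa I-q\mathbf 1_j\mathbf 1_j^\top,\qquad B^\top G\Delta\omega=\frac{q^2}hy_{ij}\mathbf 1_j,\qquad\|\Delta\omega\|_G^2=\frac{q^2}{h^2}\big(\kappa\|\Delta_j\|^2-qy_{ij}^2\big).$$
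Using $q^3h-\kappa h+(\kappa-q^2)^2=\kappa q(q-1)^2$, we obtain
$$\frac{h^2}\kappa\mathcal Q=q^2\|\Delta_j\|^2-\sum_{j'\le r}y_{ij'}^2-\frac{q(q-1)^2}hy_{ij}^2 .$$
Since $q(q-1)^2/h\le q^2$, the anchors together contribute at least
$$rq^2(Y+W)-(r-1)(Y+Z)-q^2Y.\tag{8}$$

For a guide, $B^\top GB=2I$ and $B^\top G\Delta\omega=\frac12b_l^2y_{ir}\mathbf 1_r$. Therefore
$$2\mathcal Q=b_l^2Z-(2-b_l^2)^2y_{ir}^2-\sum_{j<r}\Big(\big(2-\tfrac12b_l^2\big)y_{ij}\pm e_l^\top\Delta_j\Big)^2 .$$
The cross terms cancel between the signs, so the guides together contribute at least
$$q\big[rZ-4(n+1)(Y+Z)-rW\big].\tag{9}$$

The sum of (8) and (9) is
$$\big[(r-1)(q^2-1)-4q(n+1)\big]Y+rq(q-1)W+\big[r(q-1)+1-4q(n+1)\big]Z .$$
All three coefficients are positive, by (6) and $q>1$. ∎

## D Proof of Lemma 3

Take a unit vector $y\in E$, a vector $a\in E$ with $\|a\|\le\varepsilon/4$, a number $t\in[0,\varepsilon/8]$, and a skew operator $N$ on $E$ with $\|N\|\le\varepsilon/8$, extended by zero. Define a *driver* by
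$$z=u_i,\qquad G=2\big(I+u_ia^\top+au_i^\top+tyy^\top+N\big).$$
It satisfies the required matrix bounds. Put $S=I_E+tyy^\top$. At $B_b$ its head is $w\mathbf 1_r$, and its force is twice
$$\Theta_{a,S,N}(b)=w\big(a-w(S+N)b\big),\qquad w=\frac{a^\top b}{b^\top Sb}.$$
The force does not depend on $i$, so using all $i$ equally makes any mixture balanced.

Let $\mathcal K$ be the $C^m$-closed convex cone generated by these fields. Rational weights give the same closure, so it suffices to show $f\in\mathcal K$.

Choose an orthonormal basis $o_0=y,o_1,\dots,o_n$ of $E$, and put $a_l=\delta S^{1/2}o_l$ for small $\delta>0$. Since $\sum_la_la_l^\top=\delta^2S$,
$$\sum_l\Theta_{a_l,S,N}(b)=-\delta^2\frac{Nb}{b^\top Sb}.\tag{10}$$
Both $N$ and $-N$ are allowed, so $\mathcal K$ contains the linear span of the fields (10). By Fact 2, it contains $\varphi(b)Nb$ for every smooth even function $\varphi$ and every skew $N$. Every odd tangent field is a finite sum of such fields, because
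$$f(b)=\big(f(b)b^\top-bf(b)^\top\big)b .$$

For gradients, use only $N=0$. Then $\Theta_{a,S,0}=\frac12\nabla\big[(a^\top b)^2/b^\top Sb\big]$. On the sphere,
$$\frac{t(y^\top b)^2}{b^\top Sb}=1-\frac1{b^\top Sb}.$$
So for $t>0$, the field $\Theta_{a_0,S,0}$ is a nonzero multiple of the spherical gradient of $1/b^\top Sb$. By (10), its negative is the sum of the fields with $l\ge1$. Fact 2, applied in $C^{m+1}$, now gives every smooth gradient. ∎

## E Proofs of Theorem 1, Lemma 4 and Corollary 1

**Proof of Theorem 1.** Take $p^0$ and $p^1$ from Lemmas 2 and 3. Let $Y_\theta$ be the field (2) for the weights $(1-\theta)p^0+\theta p^1$, with one head per type. Include the equilibrium driver heads in $\mathcal M_0$.

At $\theta=0$ the drivers do not affect the other variables, so $DY_0$ is block triangular on $\mathcal M_0$. The driver blocks $-cB^\top GB$ have negative definite symmetric part. The remaining block is minus the Hessian of $F$ in the metric (3). By Lemma 2, Fact 1 applies. The projection $\pi$ discards the driver heads and then projects orthogonally in that metric.

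On $\mathcal M_0$, the derivative $\partial_\theta Y_\theta$ has $\dot B=\sum_kp^1_kg^k\omega^{k\top}$ and $\dot\omega^k=0$. Its inner product with the tangent vector determined by $\dot b$ is $\Theta(b)^\top\dot b$. The induced metric is $\chi\|\dot b\|^2$, so its projection is $\Theta/\chi$.

Fact 1 thus gives a manifold $\mathcal M$ carrying the field $\theta\Theta/\chi+O(\theta^2)$. Multiplying by $\Lambda\chi/\theta$ and taking $\theta$ small and rational gives properties 2 and 3 for the weighted system.

Now replicate each type in proportion to its weight. States in which replicas agree form an invariant copy of the weighted system. Differences between replicas satisfy
$$\tfrac{d}{dt}(\omega-\omega')=-cB^\top GB(\omega-\omega'),$$
so they contract at rate at least $c$. Variations that sum to zero within each type do not affect $\dot B$ to first order. The linearization along $\mathcal M$ therefore splits into that of the weighted system and these contracting blocks. The tangential rates are $O(\theta)$, so for small $\theta$ the manifold remains normally attracting.

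Finally, apply Lemma 1 with $a=1$ and $a'=\kappa+1$. The factor $\sigma$ only rescales time. We obtain $\lambda=\sigma/L$, and balance gives $\alpha=1/r$. ∎

**Proof of Lemma 4.** This is the usual ODE method (Borkar, 2008). Write $\psi_t=(B_t,\omega^1_t,\dots,\omega_t^K)$, and let $Y$ be the field (2). Both $\psi_t$ and $\eta_t$ are bounded and move by $O(\zeta)$ per round.

The matrix passed to QR has Gram matrix $I+O(\zeta^2)$. So, before projection of the heads, the next iterate is
$$\psi_t+\tfrac\zeta L\big[Y(\psi_t)+W(\psi_t,\eta_t)\xi_t\big]+O(\zeta^2).$$
Here $W$ is a polynomial matrix. The vector $\xi_t$ lists, for every agent, the deviations of $\phi_{t,0}$, $\phi_{t,0}\sum_\ell r_{t,\ell}$ and $\phi_{t,0}(\phi_{t,L}-\phi_{t,0})^\top$ from their stationary means.

Each coordinate of $\xi_t$ is a bounded centered function of a uniformly ergodic chain of $L$-step blocks. By the Poisson equation, it is a bounded martingale difference plus a bounded telescoping term. Fix $\delta>0$. By Azuma's inequality and a union bound, every sum of at most $HL/\zeta$ consecutive $\xi_t$, starting by round $T$, has norm at most $\delta/\zeta$. The exceptional probability is at most $CT\zeta^{-1}e^{-\delta^2/(C\zeta)}$, which tends to zero.

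On this event, summation by parts bounds the accumulated noise in any window by $C\delta$, since $W$ has total variation $O(1)$ there. Gronwall's inequality bounds the tracking error by $C(\delta+\zeta)$, up to and including the first pre-projection iterate that leaves the ball. For small $\delta$ and $\zeta$ this is below $\varepsilon'$, so no such iterate exists. ∎

**Proof of Corollary 1.** On $\mathcal M_0$, the anchor, guide and driver heads have norms at most $q/h$, $1/2$ and $1/4$. For small $\theta$, heads near $\mathcal M$ therefore stay a fixed distance inside the unit ball.

By normal attraction, on a small neighborhood of $\mathcal M$ the flow increases the distance to $\mathcal M$ by at most a constant factor, and halves it after every sufficiently long time $H$. Apply Lemma 4 inductively, with $\varepsilon'$ small. The distances at the ends of successive windows satisfy $D_{j+1}\le D_j/2+2\varepsilon'$. The number of windows tends to infinity and $\varepsilon'$ is arbitrary, so the distance tends to zero in probability. The last claim follows from $\|B_\perp^{*\top}B\|_F^2=r-\|B^{*\top}B\|_F^2$. ∎

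## F Proof of Proposition 1

We give a short direct proof of the known landscape statement. Rescale so that every $G^k$ has spectrum in $(1/3,1)$. Consider a critical point with $F>0$, and put
$$x^k=z^k-B\omega^k,\qquad P=BB^\top,\qquad P^*=B^*B^{*\top},\qquad Q=I-P^* .$$
Criticality gives $Pg^k=0$ and $\sum_kp_kg^k\omega^{k\top}=0$. Also $P\ne P^*$, since otherwise $x^{k\top}g^k=0$ for all $k$.

Because $Qx^k=-QB\omega^k$, we have $\sum_kp_kg^{k\top}Qx^k=0$. Because $\|(G^k)^{-1}-2I\|<1$,
$$\sum_kp_k\big(\|Qx^k\|^2+4\|Qg^k\|^2\big)\le\sum_kp_k\|x^k-2g^k\|^2<\sum_kp_k\|g^k\|^2 .$$
Hence $\sum_kp_k(\|Qx^k\|^2-\|P^*g^k\|^2)<0$.

In (7), take $\Delta=-(I-P)u_i\,y^\top B$ with $y\perp B^*$, and $\nu^k=\Delta^\top g^k$. Since $G^k\preceq I$, the result is at most
$$\|(I-P)u_i\|^2(y^\top x^k)^2-\|Py\|^2(u_i^\top g^k)^2 .$$
Sum over $i$, over an orthonormal basis of vectors $y\perp B^*$, and over $k$ with weights $p_k$. The total is
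$$(r-\operatorname{tr}PP^*)\sum_kp_k\big(\|Qx^k\|^2-\|P^*g^k\|^2\big)<0 .$$
So the Hessian has a negative direction.

The function $F$ and the metric are analytic, and the sublevel sets are compact. By Łojasiewicz's theorem, every trajectory converges to a critical point. For a $C^1$ map with everywhere invertible differential, the points converging to linearly unstable fixed points form a null set (Lee et al., 2019). Applying this to the time-one map finishes the proof. ∎

## G Proofs of Theorems 2 and 3

**Proof of Theorem 2.** In rank one, a type $(G,z)$ has subspace field
$$f_G(b)=wG(z-wb),\qquad w=\frac{b^\top Gz}{b^\top Gb},$$
which vanishes at $\pm z$. By Lemma 1, the $C^m$ closure of $\mathcal C$ is the closed convex cone generated by all $f_G$ with $G+G^\top\succ0$.

For symmetric $S\succ0$ and skew $N$,
$$t^{-3}f_{S+tN}(b)\longrightarrow-\frac{(b^\top Nz)^2}{(b^\top Sb)^2}\,Nb\qquad\text{in }C^m\text{ as }t\to\infty .$$
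The limit is odd in $N$, so the cone contains the linear span of these limits. By Fact 2 with $j=2$, it contains $\varphi(b)(b^\top Nz)^2Nb$ for every smooth even $\varphi$.

Fix $b_0\ne\pm z$. The vectors $Nb_0$ fill $b_0^\perp$, and the condition $b_0^\top Nz\ne0$ removes only a proper subspace of $b_0^\perp$. So $d-1$ of the fields $(b^\top Nz)^2Nb$ form a frame near $\pm b_0$. A partition of unity on $\mathbb{RP}^{d-1}$ proves part 2.

Smooth fields vanishing near $\pm z$ are uniformly dense among continuous fields vanishing at $\pm z$. This gives part 1.

For part 3, divide (2) by $c$ and apply Fact 1 with $\theta=1/c$. At $\theta=0$ the subspace is frozen and the heads contract to equilibrium. The stable subspace consists of the head directions, so the projected field is (4). ∎

**Proof of Theorem 3.** The argument parallels the derivation of John's (1938) equation for line integrals. By linearity it suffices to treat one type.

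Put $M=B_X^\top GB_X$, whose symmetric part is positive definite. By (4), every entry of $\Gamma$ is a linear combination of terms $(M^{-1})_{ij}$ and $(M^{-1})_{ij}(M^{-1})_{kl}$. The coefficients are polynomials in $X$ of degree at most 4. Moreover,
$$M^{-1}=\frac{\operatorname{adj}M}{\pi^r}\int_{\mathbb C^r}e^{-\xi^*M\xi}\,d\xi,\qquad(M^{-1})_{ij}(M^{-1})_{kl}=-\frac{\partial(M^{-1})_{il}}{\partial M_{jk}} .$$
Every entry of $\Gamma$ therefore has the form
$$\int_{\mathbb C^r}\varpi(X,\xi,\bar\xi)\,\Psi_\xi(X)\,d\xi,\qquad\Psi_\xi(X)=e^{-(B_X\xi)^*G(B_X\xi)},$$
where $\varpi$ is a polynomial of degree at most $4+2(r-1)=2r+2$ in $X$. Gaussian decay, locally uniform in $X$, justifies differentiating under the integral.

The function $\Psi_\xi$ depends on $X$ only through $x=X\operatorname{Re}\xi$ and $x'=X\operatorname{Im}\xi$. On such functions, $\partial/\partial X_{ij}$ acts as
$$(\operatorname{Re}\xi_j)\,\partial_{x_i}+(\operatorname{Im}\xi_j)\,\partial_{x'_i}.$$
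This is a matrix of commuting operators of rank at most two, so $\mathcal D\Psi_\xi=0$.

Expand $\mathcal D^{2r+3}(\varpi\Psi_\xi)$ by the Leibniz rule. In each nonzero term, the operator acting on $\Psi_\xi$ has as its symbol a derivative, of order at most $2r+2$, of the symbol of $\mathcal D^{2r+3}$. It therefore retains a factor $\mathcal D$, and every term vanishes. This proves the equation.

Uniform limits satisfy the same equation in the sense of distributions. By the Fourier transform, a compactly supported solution must be zero. Every nonempty open set of subspaces meets the chart, and any nonzero smooth field compactly supported in that intersection is therefore not a limit. ∎
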